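\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Stay}{\mathrm{Stay}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\begin{document}

\title[Completeness of Controller Synthesis on Simplices]
{Completeness of Controller Synthesis on Simplices\\ for Robustly Solvable Nonlinear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
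\maketitle

\begin{abstract}
Girard and Martin synthesize controllers for constrained control-affine systems by a backward recursion over the simplices of a triangulation. They prove that the controller is correct if the recursion covers the initial set. We prove that, on a suitably constructed triangulation, it does. For a Lipschitz system in $\R^n$ and a margin $\gamma$, we build a triangulation on which the recursion, started from simplices inside the target, covers every state from which the target can be reached with clearance $\gamma$ against disturbances of size $\gamma$. Up to a power of $\log(1/\gamma)$, it has $O((\kappa/\gamma)^n)$ simplices, where $\kappa=O(1/\gamma)$ is a ratio of speeds. For systems with bounded $\kappa$, the exponent $n$ is optimal in the worst case. We also dispense with the continuous invariance controller that the method requires on the target: two runs of the recursion and one extra mode solve every reach-and-stay problem that is robustly solvable with a settling time independent of the disturbance. Refining a regular grid does not give these guarantees.
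\end{abstract}

\section{Introduction}

Control on simplices reduces a global reachability problem to small linear problems, one for each simplex of a triangulation~\cite{HCS,RB}. Girard and Martin~\cite{GM} brought this method to nonlinear systems by means of a hybridization, which replaces the dynamics on each simplex by a disturbed affine system. Their main theorem is conditional: if a backward recursion over the simplices covers the initial set, then the resulting hybrid controller steers the system to the target and keeps it there. The theorem does not say whether there is a triangulation for which this happens, nor how large it has to be.

Completeness results exist in neighboring settings. For affine systems, piecewise affine feedback can replace open-loop control on a single simplex, under an assumption on the location of the possible equilibria~\cite{BG}; see~\cite{LB} for systems with $n-1$ inputs on polytopes. For nonlinear systems, Li and Liu~\cite{LL} and Liu~\cite{Liu} give synthesis procedures that succeed on all robustly solvable instances. They work in discrete time or with sample-and-hold strategies, and the Euler-based abstraction of~\cite{Liu} has on the order of $\gamma^{-2n}$ cells for a margin $\gamma$. Patchy feedbacks~\cite{AB,Pr} are piecewise constant controllers in continuous time, with curved domains. Triangulations transverse to an uncontrolled flow are studied in~\cite{BKM}. None of these results supplies what the recursion needs: a face-to-face triangulation, ordered so that in each simplex all velocities of the abstraction point away from all later neighbors. A single facet tangent to the motion can stop the recursion.

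We construct such triangulations. To our knowledge, this is the first completeness theorem for synthesis on simplices for general control-affine systems. The results are as follows.
\begin{itemize}
\item For Lipschitz dynamics and a margin $\gamma$, there is a triangulation on which the recursion of~\cite{GM} covers all states from which the target is reachable with margin $\gamma$ (Theorem~\ref{th:reach}). The recursion and the hybridization are unchanged, except that the starting simplices fill a subset of the target. In particular, open-loop reachability of the interior of the target, within the interior of the state domain, is enough (Corollary~\ref{cor:open}).
\item Up to logarithmic factors, the triangulation has $O((\kappa/\gamma)^n)$ simplices, where $\kappa$ is the speed ratio defined in~\eqref{eq:kappa}. The exponent of $1/\gamma$ is thus at most $2n$ in general. It is $n$ when $\kappa$ is bounded, and in that class it cannot be lowered (Proposition~\ref{pro:lower}).
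\item If the full reach-and-stay problem is solvable with margin $\gamma$, with a settling time independent of the disturbance, then two runs of the recursion solve it. No continuous invariance controller is needed (Theorem~\ref{th:stay}).
\end{itemize}

Several ideas are borrowed. Absorbing discretization errors in the disturbance is the principle of~\cite{LL,Liu}. Ordered tubes with inward-pointing constant controls come from~\cite{AB}, and the use of hysteresis with such feedbacks appears in~\cite{PT}. Perturbing a mesh to make it transverse is Thurston's jiggling~\cite{Th,FPT}, and ordering simplices by a convex lifting is the argument behind Edelsbrunner's acyclicity theorem~\cite{Ed}. The size bound rests on two further steps. We merge the tubes by a rule inspired by skip lists~\cite{Pu}, so that they overlap only polylogarithmically. We then jiggle a coarse mesh underneath the triangulation, which gives a transversality estimate that does not depend on the shape of the simplices.

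Section~\ref{sec:prob} states the problem and Section~\ref{sec:hyb} recalls the method of~\cite{GM}. Section~\ref{sec:patch} constructs the tubes and Section~\ref{sec:tri} turns them into a triangulation. The main theorems are proved in Section~\ref{sec:syn}. Section~\ref{sec:ex} contains the lower bound and an example on which regular grids fail at every resolution.

\section{Problem Formulation}\label{sec:prob}

We study the system
$$
\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in X,\quad u\in U .
$$
Here $X\subseteq\R^n$ is a finite union of full-dimensional compact convex polytopes, $U$ is a compact convex polytope, and $f,g$ are Lipschitz on $X$. We extend $f$ and $g$ to Lipschitz maps on $\R^n$, only so that solutions are always defined. The initial set $X_I\subseteq X$ is compact, and the target $X_T\subseteq X$ is a full-dimensional compact convex polytope.

A \emph{hybrid controller}, in the sense of~\cite{GM}, is a finite directed graph of modes. Each mode $q$ has a compact domain $D_q\subseteq X$ and a Lipschitz feedback $h_q:D_q\to U$. Each edge $(q,q')$ has a compact guard contained in $D_q\cap D_{q'}$. An \emph{execution} starts at a point of $X_I$, in any mode whose domain contains that point. In mode $q$ it follows $\dot x=F(x,h_q(x))$ inside $D_q$, and it may switch along an edge when the state is in the guard. An execution is \emph{infinite} if it has infinite duration or infinitely many switches, and \emph{Zeno} if it has infinitely many switches in bounded time.

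\begin{problem}\label{prob:main}
Find a hybrid controller whose domains cover $X_I$, such that every finite execution extends to an infinite one, no execution is Zeno, and every infinite execution stays in $X_T$ from the start or from some switch onward.
\end{problem}

We write $\B=[-1,1]^n$ and $A\ominus a=\{x\mid x+a\B\subseteq A\}$. Fix a margin $\gamma\in(0,1]$. A \emph{disturbance} is a measurable map $w:[0,\infty)\to\gamma\B$. A \emph{strategy} assigns to each disturbance $w$ a measurable input $u:[0,\infty)\to U$, in such a way that $u|_{[0,t]}$ depends only on $w|_{[0,t]}$, up to null sets. It thereby determines a solution of $\dot x=F(x,u)+w$ from each initial state. Strategies may use memory and may observe the disturbance, so they include Lipschitz feedbacks and sample-and-hold controllers.

\begin{definition}
The set $\Reach_\gamma$ consists of the states from which some strategy ensures, for every disturbance, that the solution stays in $X\ominus\gamma$ until it reaches $X_T\ominus\gamma$ at a finite time.

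The set $\Stay_\gamma$ consists of the states for which there are a strategy and a time $T$ such that, for every disturbance, the solution lies in $X\ominus\gamma$ for all $t\ge0$ and in $X_T\ominus\gamma$ for all $t\ge T$.
\end{definition}

Our size bound involves the \emph{speed ratio}
\begin{equation}\label{eq:kappa}
\kappa=\frac{M}{\gamma+\sigma},\qquad M=\gamma+\max_{X\times U}|F|,\qquad
\sigma=\inf_{x\in X\setminus(X_T\ominus\gamma),\ u\in U}|F(x,u)| .
\end{equation}
We always have $1\le\kappa\le M/\gamma$. If $F$ has no zero with $x$ outside the interior of $X_T$, then $\kappa$ remains bounded as $\gamma\to0$.

\subsubsection*{Notations}
The symbol $|\cdot|$ denotes the maximum norm and the induced matrix norm. Distances and diameters refer to this norm, and $|\cdot|_1$ is its dual. The union of a family $\cS$ of simplices is written $[\cS]$.

\section{Hybridization}\label{sec:hyb}

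A \emph{triangulation} of a set is a finite family of $n$-simplices with that union, any two of which meet in a common face or not at all. A \emph{hybridization} on a triangulation $\cS$ assigns to each $S\in\cS$ a set-valued map
$$
V_S(x,u)=A_Sx+B_Su+a_S+W_S,
$$
with $W_S$ compact and convex, such that $F(x,u)\in V_S(x,u)$ on $S\times U$.

We fix a number $L\ge1$ that is a Lipschitz constant of $F(\cdot,u)$ on $X$ for all $u\in U$. A hybridization is \emph{of first order} if
\begin{equation}\label{eq:first}
|v-F(x,u)|\le L\diam S\qquad\text{for all } x\in S,\ u\in U,\ v\in V_S(x,u).
\end{equation}
The hybridization of~\cite[Section 3]{GM} interpolates $f$ at the vertices, averages $g$ over the vertices, and takes for $W_S$ the bounding box of the error. Both approximations are convex combinations of vertex values. Hence it satisfies~\eqref{eq:first} on simplices of any shape, once $L$ is large enough in terms of $U$ and the Lipschitz constants of $f$ and $g$. We assume that $L$ is so chosen.

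Let $\cS'\subseteq\cS$. A simplex $S\notin\cS'$ is \emph{acceptable for $\cS'$} if it shares a facet with a simplex of $\cS'$ and there are an affine map $h_S:S\to U$ and a vector $\xi$ with the following two properties.
\begin{itemize}
\item[(B)] If a facet of $S$, with outward normal $\nu$, is not shared with a simplex of $\cS'$, then $\nu\cdot v\le0$ for all $x$ in that facet and all $v\in V_S(x,h_S(x))$.
\item[(E)] We have $\xi\cdot v>0$ for all $x\in S$ and all $v\in V_S(x,h_S(x))$.
\end{itemize}
These are the blocking and exit conditions of~\cite[Section 4]{GM}, where they are reduced to conditions at the vertices.

\begin{algorithm}[{\cite[Algorithm 5.4]{GM}}]\label{algo}
Start from a family $\cS_0\subseteq\cS$. Obtain $\cS_{k+1}$ by adding to $\cS_k$ all simplices acceptable for $\cS_k$, and let $\cS_\infty$ be the family at which this stops. Each added simplex $S$ becomes a mode with domain $S$ and feedback $h_S$. It has an edge to each neighbor added in an earlier round, guarded by the common facet. Its facets shared with $\cS_0$ guard an edge to a single terminal mode.
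\end{algorithm}

An \emph{invariance controller} is a Lipschitz feedback $X_T\to U$ that makes $X_T$ forward invariant. The main theorem of Girard and Martin, together with its proof, gives the following.

\begin{proposition}[{\cite[Theorem 5.5]{GM}}]\label{pro:sound}
From any state of a simplex mode, an execution can be continued until it enters the terminal mode. The time and the number of switches before it does so are bounded. Consequently, Problem~\ref{prob:main} is solved if $[\cS_0]\subseteq X_T$, the terminal mode carries an invariance controller on $X_T$, and $X_I\subseteq[\cS_\infty]$.
\end{proposition}

The statement in~\cite{GM} has $[\cS_0]=X_T$, but the argument does not use equality. Condition (E) bounds the time spent in a simplex, (B) forces the state to meet a guard before it leaves, and each switch leads to an earlier round.

\section{Patches with Small Overlap}\label{sec:patch}

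In this section and the next, $D$ is either $X$ or $X_T$, and $s\in[\gamma,M]$ is a parameter. It will be $\gamma+\sigma$ in Theorem~\ref{th:reach} and $\gamma$ in Theorem~\ref{th:stay}. The letter $C$ denotes constants that depend only on $n$, $X$, $X_T$, $L$ and an upper bound for $\max|F|$. We put
$$
p=n(n+1)(n+2),\qquad b=2p+6,\qquad J=\lceil C_0\log(2/\gamma)\rceil ,
$$
where $C_0$ is a large constant of the same kind. In particular, $J$ may be assumed to exceed any given constant. The scales of the construction are
$$
r=\frac{\gamma s}{MJ^{b}},\quad \eta=\frac r{8J},\quad \tau=\frac{3r}{\gamma},\quad
\lambda=\frac{\eta}{2\tau}=\frac{\gamma}{48J},\quad \ell=\Big\lceil\frac s\gamma\Big\rceil,\quad \Delta=\frac\tau\ell .
$$
Then $3r/2\le s\Delta\le3r$. Moreover $r\le\gamma J^{-b}$, $M\Delta\le3\gamma J^{-b}$ and $M\tau=3sJ^{-b}$. For $C_0$ large we therefore have
\begin{equation}\label{eq:small}
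L(4r+M\Delta)\le\lambda/8,\qquad LM\tau\le s/8 .
\end{equation}
A \emph{cell} is a cube $z+[0,\eta]^n$ with $z\in\eta\Z^n$, and $z$ is its \emph{corner}. The number of cells meeting $X$ is at most $C\eta^{-n}\le CJ^{n(b+1)}\gamma^{-2n}$. For $C_0$ large this is at most $2^J$.

\subsection{Paths and schedules}

We first replace strategies by finite objects.

\begin{definition}
A \emph{path in $D$} with $k\le\ell$ steps is a continuous map $y:[0,k\Delta]\to D\ominus(\gamma/2)$ of the following form. On the $i$-th step $[(i-1)\Delta,i\Delta]$ it has a constant velocity $v_i\in\frac\lambda8\Z^n$, and there is an input $u_i\in U$ with
$$
|v_i-F(y((i-1)\Delta),u_i)|\le\lambda/8 .
$$
\end{definition}

We have $|v_i|\le M$, so~\eqref{eq:small} gives
\begin{equation}\label{eq:step}
|v_i-F(y(t),u_i)|\le\lambda/4\qquad\text{throughout the $i$-th step.}
\end{equation}

\begin{lemma}\label{lem:shadow}
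Let $|z-x_0|\le3r$, so that $w=(z-x_0)/\tau$ lies in $\gamma\B$. Let $x(\cdot)$ solve $\dot x=F(x,u(t))+w$, $x(0)=x_0$, for a measurable input $u$. Suppose that it stays in $D\ominus\gamma$ on $[0,k\Delta]$, where $k\le\ell$. Then there is a path in $D$ with $k$ steps such that $y(0)=z$ and
$$
|y(k\Delta)-x(k\Delta)|\le 3r(1-k/\ell)+r/2 .
$$
\end{lemma}

\begin{proof}
Write $y_i=y(i\Delta)$. Let $u_i\in U$ be the average of $u$ over the $i$-th step, and let $v_i$ be a point of $\frac\lambda8\Z^n$ nearest to $F(y_{i-1},u_i)$. Put
$$
e_i=y_i-x(i\Delta)-(1-i/\ell)(z-x_0),
$$
so that $e_0=0$. Since $F$ is affine in $u$,
$$
e_i-e_{i-1}=\Delta\big(v_i-F(y_{i-1},u_i)\big)+\int_{(i-1)\Delta}^{i\Delta}\big(F(y_{i-1},u(t))-F(x(t),u(t))\big)\,dt .
$$
Suppose that $|e_{i-1}|\le r/2$. Then $|y_{i-1}-x((i-1)\Delta)|\le4r$. As $4r+M\Delta\le\gamma/2$, the $i$-th step lies in $D\ominus(\gamma/2)$. The integrand has norm at most $L(4r+M\Delta)$, so $|e_i-e_{i-1}|\le\Delta\lambda/4$. By induction, $|e_i|\le i\Delta\lambda/4\le\eta/8\le r/2$ for all $i\le k$.
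\end{proof}

\begin{definition}
A \emph{base} is a union of cells $Y\subseteq D$ with the following property: if $z\in X$ is the corner of a cell not contained in $Y$, then $|F(z,u)|\ge s-\gamma$ for all $u\in U$.

A \emph{schedule} for $(D,Y)$ is a list of distinct cells $c_1,\dots,c_N$ not contained in $Y$, each with a path in $D$ starting at its corner, such that the endpoint $y$ of the $i$-th path satisfies
$$
y+r\B\subseteq Y\cup c_1\cup\dots\cup c_{i-1}.
$$
Its \emph{extent} is $\Omega=Y\cup c_1\cup\dots\cup c_N$. It is \emph{maximal} if no cell can be appended.
\end{definition}

A maximal schedule is obtained by appending cells as long as possible. The next lemma shows that a disturbance can keep the state from getting deep inside its extent, unless the state starts there.

\begin{lemma}\label{lem:game}
Let $\Omega$ be the extent of a maximal schedule for $(X,Y)$, and let $x_0\notin\Omega\ominus(3r/2)$. For every strategy there is a disturbance whose solution from $x_0$ has the following property. Whenever $x([0,t])\subseteq X\ominus\gamma$, we have $x(t)\notin\Omega\ominus(\gamma/2)$, and also $x(t)\notin\Omega\ominus(3r/2)$ if $t$ is a multiple of $\tau$.
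\end{lemma}

\begin{proof}
We define $w$ one period at a time. This is legitimate because later values of $w$ do not affect the solution up to the current time. Suppose that the property holds up to time $j\tau$. If the solution has left $X\ominus\gamma$, put $w=0$ from then on.

Otherwise, some cell $c$ not contained in $\Omega$ meets $x(j\tau)+\frac{3r}2\B$. Its corner $z$ is within $3r$ of $x(j\tau)$. Put $w=(z-x(j\tau))/\tau$ on $[j\tau,(j+1)\tau)$. Let $t\in[j\tau,(j+1)\tau]$ satisfy $x([0,t])\subseteq X\ominus\gamma$, and apply Lemma~\ref{lem:shadow} with $\lfloor(t-j\tau)/\Delta\rfloor$ steps. We obtain a path from $z$ whose endpoint $y$ is within $4r+M\Delta$ of $x(t)$, and within $r/2$ if $t=(j+1)\tau$. Since $c$ cannot be appended, $y+r\B\not\subseteq\Omega$. Both assertions follow, because $5r+M\Delta\le\gamma/2$.
\end{proof}

\subsection{Merging paths}

Many paths of a schedule may cross the same cell. We would like to stop a path when it meets an earlier one, but each such merger uses up part of the margin. We therefore give each path a level, and let it merge only into a path of lower level. The following lemma shows that $J+1$ levels suffice.

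Consider a list of words, each with a level in $\{0,\dots,J\}$. The \emph{retained part} of a word is defined recursively. It is the longest prefix containing no letter that occurs in the retained part of an earlier word of strictly lower level.

\begin{lemma}\label{lem:levels}
For any list of at most $2^J$ words over at most $2^J$ letters, the levels can be chosen so that each letter occurs in at most $7J$ retained parts.
\end{lemma}

\begin{proof}
We choose the levels in order. At a given stage, let $a(c)$ be the number of retained parts containing the letter $c$. Let $\mu(c)$ be their least level, with $\mu(c)=J$ if there are none. Give $c$ the weight $(3/2)^{a(c)}3^{\mu(c)}$. The total weight is initially at most $6^J$.

Suppose that the level $j$ of the next word is drawn at random, with $\Pr(j\le k)=2^{k-J}$ for $0\le k\le J$. Let $c$ be a letter of this word, and let $k$ be the minimum of $\mu$ over the letters up to and including the first occurrence of $c$. Then $k\le\mu(c)$, and $c$ occurs in the retained part exactly when $j\le k$. The weight of $c$ is multiplied by at most $3/2$ if $j=k$, by at most $1/2$ if $j<k$, and is unchanged if $j>k$.

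For $k\ge1$ the first two events have the same probability, so the expected weight does not increase. For $k=0$ it grows by a factor of at most $1+2^{-J-1}$. Hence some level multiplies the total weight by at most $1+2^{-J-1}$, and we choose that level. At the end, every letter satisfies $(3/2)^{a(c)}\le e^{1/2}\,6^J<(3/2)^{7J}$.
\end{proof}

\subsection{Construction of the patches}

We now surround the retained parts of the paths by widening tubes, and cut the tubes into polytopes that we call \emph{patches}.

\begin{proposition}\label{pro:patch}
Let $\Omega$ be the extent of a schedule for $(D,Y)$. There are full-dimensional convex polytopes $P_1,\dots,P_K$, each with at most $2^{n+1}$ vertices, points $y_k\in D\ominus(\gamma/2)$ and inputs $u_k\in U$ with the following properties, where $\bar v_k=F(y_k,u_k)$ and $G_k=Y\cup P_1\cup\dots\cup P_k$.
\begin{enumerate}
\item[(i)] $\Omega\subseteq G_K$.
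\item[(ii)] $P_k\subseteq y_k+2r\B$, and any cube of side $8r$ contains $y_k$ for at most $CJ^{n+1}$ indices $k$.
\item[(iii)] $|\bar v_k|\ge s/(256J)$.
\item[(iv)] If $x\in\partial P_k$ is not in the interior of $G_{k-1}$, and $\nu$ is an outward normal of $P_k$ at $x$ with $|\nu|_1=1$, then $\nu\cdot\bar v_k\le-\lambda/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Pieces.} Cut each step of each path, with velocity $v$, into $\max(1,\lceil|v|\Delta/\eta\rceil)$ pieces of equal duration. Label each piece with a cell containing its starting point. A piece has length at most $\eta$, and length greater than $\eta/2$ if its step was actually cut. So at most two pieces of a step have the same label.

At most four steps of a path meet a given cell. If $s\le4\gamma$, this holds because $\ell\le4$. If $s>4\gamma$, let $z$ be the starting point of the path. Since $Y$ is a base, the convex set $F(z,U)$ is at distance at least $3s/4$ from the origin. So there is $\xi$ with $|\xi|_1=1$ and $\xi\cdot F(z,u)\ge3s/4$ for all $u\in U$. By~\eqref{eq:small}, $|v_i-F(z,u_i)|\le\lambda/8+LM\tau\le s/4$, and hence
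\begin{equation}\label{eq:fast}
\xi\cdot v_i\ge s/2\qquad\text{for every step.}
\end{equation}
Thus $\xi\cdot y$ increases by at least $s\Delta/2>\eta$ during each step, and at most two steps meet the cell.

Apply Lemma~\ref{lem:levels} to the words formed by the labels along the paths, and keep only the pieces in the retained parts. Each cell then labels at most $8\cdot7J$ retained pieces.

\emph{Patches.} For a path of level $j$, put
$$
\rho_j(t)=r-4(j+1)\eta+2\lambda t,\qquad 0\le t\le\tau .
$$
Since $2\lambda\tau=\eta$ and $r=8J\eta$, we have
\begin{equation}\label{eq:rho}
\eta\le\rho_j(t)\le r,\qquad \rho_j(t)+\eta\le\rho_{j'}(t')\quad\text{for } j'<j \text{ and all } t,t' .
\end{equation}
Consider a retained piece of this path, with time interval $[t,t+\delta]$, velocity $v$ and input $u$. Define its initial cube, its final cube and its patch by
$$
H=y(t)+\rho_j(t)\B,\qquad H'=H+\delta(v+\lambda\B),\qquad P=\conv(H\cup H').
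$$
Then $P=\bigcup_{0\le\theta\le\delta}\big(H+\theta(v+\lambda\B)\big)$. The point and the input attached to $P$ are $y(t)$ and $u$. List the patches path by path in the order of the schedule, and in reverse time order within each path. Property (ii) follows from the count of labels and from $r=8J\eta$.

We show by induction on $i$ that $c_i$ is covered by $Y$ and the patches of the first $i$ paths. We show at the same time that
\begin{equation}\label{eq:final}
\text{the final cube of each patch } P_k \text{ lies in the interior of } G_{k-1}.
\end{equation}
Let the $i$-th path have level $j$, and let its retained part end at time $t^*$. We claim that the cube $y(t^*)+\rho_j(t^*)\B$ is covered by $Y$ and the patches of earlier paths. If the whole path is retained, this follows from the definition of a schedule and the induction hypothesis. Otherwise $y(t^*)$ lies in the same cell as the starting point of a retained piece of an earlier path of lower level. By~\eqref{eq:rho}, the initial cube of that piece contains our cube.

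Now the final cube of a retained piece lies in the interior of $y(t+\delta)+\rho_j(t+\delta)\B$, because $\rho_j$ grows at rate $2\lambda$. The latter cube is either the one just considered or the initial cube of the next piece. This gives~\eqref{eq:final}. Likewise $c_i\subseteq y(0)+\rho_j(0)\B$ is covered, which completes the induction and proves (i).

\emph{Speeds.} If $|v|\le\lambda$, then $H\subseteq H'$ and $P=H'$. By~\eqref{eq:final}, such a patch adds nothing to the union of its predecessors and $Y$, and we delete it. For the remaining patches,~\eqref{eq:step} gives $|\bar v_k|\ge3\lambda/4=\gamma/(64J)$. This proves (iii) when $s\le4\gamma$. When $s>4\gamma$,~\eqref{eq:step} and~\eqref{eq:fast} give $|\bar v_k|\ge s/4$.

\emph{Normals.} Let $x$ and $\nu$ be as in (iv). By~\eqref{eq:final}, $x\notin H'$, so $x\in H+\theta(v+\lambda\B)$ for some $\theta<\delta$. Then $x+(\delta-\theta)(v+\lambda\B)\subseteq H'\subseteq P_k$. Hence $\nu\cdot v+\lambda\le0$, and~\eqref{eq:step} yields (iv).
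\end{proof}

\section{Adapted Triangulations}\label{sec:tri}

We fix a schedule for $(D,Y)$ and the patches of Proposition~\ref{pro:patch}. Property (iv) controls the facets that lie on the exposed boundary of a patch. A triangulation also has facets inside the patches. These must be made transverse to the motion and must be crossed in an acyclic order.

\subsection{Subdivision}

A \emph{coarse simplex} is a simplex of the Freudenthal triangulation of the cells. It has the form $\conv(z_0,\dots,z_n)$, where $z_0\in\eta\Z^n$ and $z_i=z_{i-1}+\eta\,\mathbf e_{\pi(i)}$ for a permutation $\pi$ of the standard basis. Equivalently, the coarse simplices are cut out by the hyperplanes $x_i\in\eta\Z$ and $x_i-x_j\in\eta\Z$.

Extending the facets of the patches to full hyperplanes would create too many simplices, so we localize them. Let $a\ge0$ be a facet inequality of $P_k$. Let $\tilde a$ be the continuous function that is affine on each coarse simplex, equals $a$ at the points of $\eta\Z^n$ within $3r$ of $y_k$, and equals $1$ at the other points of $\eta\Z^n$. Then $\tilde a=a$ on every coarse simplex meeting $P_k$, and $\tilde a=1$ on every coarse simplex with no vertex within $3r$ of $y_k$. To these functions we add the affine functions defining the facets of the polytopes that make up $D$.

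Cut each coarse simplex meeting $D$ along the zero sets of those functions that are not constant on it. Call the resulting full-dimensional polytopes \emph{chambers}. They meet face to face, because on a common face of two coarse simplices both subdivisions are determined by the signs of the same functions. Next, assign generic heights to all vertices of chambers, and triangulate each chamber by the lower convex hull of its lifted vertices. The triangulation induced on a face depends only on the heights in that face, so these triangulations fit together (see~\cite[Chapter 2]{DRS}). Let $\cT$ be the family of the resulting simplices that lie in $D$.

\begin{lemma}\label{lem:sub}
The family $\cT$ triangulates $D$ and has at most $J^p$ simplices in each coarse simplex. If $A$ is one of $Y,P_1,\dots,P_K$, then each $T\in\cT$ either lies in $A$ or has its interior disjoint from $A$.
\end{lemma}

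\begin{proof}
By construction, the stated alternative holds for each chamber, for each such $A$ and also for $A=D$. This proves everything except the count. By (ii), the chambers in a coarse simplex are bounded by at most $CJ^{n+1}\le J^{n+2}$ hyperplanes in total. They therefore have at most $J^{n(n+2)}$ vertices in total, and these span at most $J^{n(n+1)(n+2)}$ simplices.
\end{proof}

We call $T\in\cT$ \emph{active} if it lies in some patch but not in $Y$. We then write $k(T)$ for the least $k$ with $T\subseteq P_k$.

\subsection{Transversality}

The simplices of $\cT$ may be arbitrarily thin, so we do not move their vertices individually. We move the vertices of the coarse simplices instead. Put
$$
\zeta=\frac{\gamma}{MJ^{p+2}}\le J^{-p-2}.
$$
Choose a displacement $d(z)\in\zeta\eta\B$ for each $z\in\eta\Z^n$ within $3r$ of some $y_k$, and put $d(z)=0$ at the other lattice points. Extend $d$ affinely to each coarse simplex, and let $\Phi(x)=x+d(x)$.

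On a coarse simplex, the linear part of $\Phi$ is $I+E$, where $E\mathbf e_{\pi(i)}=(d(z_i)-d(z_{i-1}))/\eta$. Thus $|E|\le2n\zeta\le1/2$, so $d$ is a contraction and $\Phi$ is a homeomorphism of $\R^n$. It fixes every point outside $D$, and hence maps $D$ onto $D$. Therefore
$$
\cS=\{\Phi(T)\mid T\in\cT\}
$$
is a triangulation of $D$. Suppose that a facet of $T$ has outward normal $\nu$ with $|\nu|_1=1$. The corresponding facet of $\Phi(T)$ has outward normal $\nu'=(I+E)^{-\top}\nu$, and
\begin{equation}\label{eq:normal}
|\nu'|_1\le2,\qquad |\nu'\cdot\bar v_k-\nu\cdot\bar v_k|\le4n\zeta M\le\lambda/4\quad\text{for all }k .
\end{equation}

\begin{lemma}\label{lem:jiggle}
The displacements can be chosen so that $|\nu'\cdot\bar v_{k(T)}|\ge Jr$ for every facet of every active simplex $T$.
\end{lemma}

\begin{proof}
Choose the displacements independently and uniformly in $\zeta\eta\B$. Fix an active $T$ and one of its facets, and write $v=\bar v_{k(T)}$. The coarse simplex containing $T$ meets a patch, so all its vertices receive random displacements. Let $\beta_i$ be the coordinate of $v$ with index $\pi(i)$, and put $\beta_0=\beta_{n+1}=0$. Then
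$$
\nu\cdot Ev=\frac1\eta\sum_{i=0}^n(\beta_i-\beta_{i+1})\,\nu\cdot d(z_i).
$$
Some difference $\beta_i-\beta_{i+1}$ has modulus at least $|v|/n$, and some coordinate of $\nu$ has modulus at least $1/n$. So one of the independent scalar variables, uniform on $[-\zeta\eta,\zeta\eta]$, has a coefficient of modulus at least $|v|/(n^2\eta)$. Conditioning on the others gives
\begin{equation}\label{eq:bad}
\Pr\big(|\nu\cdot v-\nu\cdot Ev|\le2\zeta|v|J^{-p-1}\big)\le2n^2J^{-p-1}.
\end{equation}

Call a coarse simplex \emph{bad} if the event in~\eqref{eq:bad} occurs for some facet of some active simplex inside it. By Lemma~\ref{lem:sub}, this has probability at most $2n^2(n+1)/J$. The event depends only on the displacements of the vertices of the coarse simplex. It thus shares variables with a number of other such events that is bounded in terms of $n$.

The Lov\'asz local lemma~\cite{AS} states that finitely many events determined by independent variables can all be avoided if each has probability at most $\epsilon$, each shares variables with at most $h$ others, and $e\,\epsilon(h+1)\le1$. Since $J$ is large, there is a choice with no bad coarse simplex.

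For this choice, we use
$$
|(I+E)^{-1}v-(v-Ev)|\le2|E|^2|v|\le8n^2\zeta^2|v|\le\zeta|v|J^{-p-1}.
$$
Together with (iii), it gives
$$
|\nu'\cdot v|\ge\zeta|v|J^{-p-1}\ge\frac{\gamma s}{256MJ^{2p+4}}=\frac{J^2r}{256}\ge Jr. \qedhere
$$
\end{proof}

From now on the displacements are those of Lemma~\ref{lem:jiggle}.

\subsection{Ordering the simplices}

\begin{lemma}\label{lem:order}
For every $v\in\R^n$ there is a total order on $\cS$ with the following property. If $S$ and $S'$ share a facet, and its normal pointing from $S$ to $S'$ has a positive scalar product with $v$, then $S'$ precedes $S$.
\end{lemma}

\begin{proof}
Say that a continuous piecewise affine function has a \emph{crease} along a facet if, on crossing the facet, its gradient jumps by a positive multiple of the normal in the direction of crossing. We use three functions.

Let $\varphi_0$ be affine on the image under $\Phi$ of each coarse simplex, and equal at the vertices of these images to
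$$
\psi(x)=\sum_ix_i^2+\sum_{i<j}(x_i-x_j)^2 .
$$
Suppose first that $\Phi$ is the identity. Each form $x_i$ or $x_i-x_j$ takes only two consecutive values of $\eta\Z$ at the vertices of a coarse simplex. So $\varphi_0$ is the sum of the one-dimensional interpolants of the terms of $\psi$, and it has a crease along every coarse facet. Having a crease is an open condition on the $n+2$ vertices of two adjacent simplices. It is unaffected by translations and dilations, which change $\psi$ only by an affine function and a positive factor. Up to these maps there are finitely many adjacent pairs. Hence the creases persist when $\zeta$ is below a constant depending on $n$, as is the case here.

On each coarse simplex, the sum of the absolute values of the cutting functions has a crease along every facet separating two of its chambers. Let $\varphi_1$ be this sum composed with $\Phi^{-1}$. On each chamber, the function whose graph is the lower convex hull has a crease along every facet separating two of its simplices. Let $\varphi_2$ be this function composed with $\Phi^{-1}$. These creases survive the composition, since $\Phi$ is affine on each coarse simplex.

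Give $S\in\cS$ the key $(\nabla\varphi_0\cdot v,\nabla\varphi_1\cdot v,\nabla\varphi_2\cdot v)$, with the gradients taken on $S$. Let $S$ and $S'$ be as in the statement. If they come from different coarse simplices, the first entry is larger for $S'$. If they come from different chambers of one coarse simplex, the first entries agree and the second is larger for $S'$. If they come from one chamber, the first two entries agree and the third is larger for $S'$. It suffices to sort the keys in decreasing lexicographic order, breaking ties arbitrarily.
\end{proof}

We can now show that Algorithm~\ref{algo} recovers the extent of the schedule, up to $\eta$. Put $\cS_0=\{\Phi(T)\mid T\in\cT,\ T\subseteq Y\}$ and $c(n)=n(b+1)+p$.

\begin{proposition}\label{pro:real}
The triangulation $\cS$ of $D$ has at most
$$
C\Big(\frac{M}{\gamma s}\Big)^n\log^{c(n)}(2/\gamma)
$$
simplices, and $[\cS_0]\subseteq Y+\eta\B$. For every first order hybridization on $\cS$, Algorithm~\ref{algo} started from $\cS_0$ yields $\Omega\ominus\eta\subseteq[\cS_\infty]$.
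\end{proposition}

\begin{proof}
There are at most $C\eta^{-n}J^p$ simplices, which is the stated bound. The map $\Phi$ moves points by at most $\eta$, so $[\cS_0]\subseteq Y+\eta\B$ and $\Omega\ominus\eta\subseteq\Phi(\Omega)$. By (i) and Lemma~\ref{lem:sub}, it remains to show that $\Phi(T)\in\cS_\infty$ for every active $T$.

Order the active simplices by $k(T)$. Order those with the same index $k$ by Lemma~\ref{lem:order}, applied to $\bar v_k$. Suppose that $T$ is the first active simplex whose image $S=\Phi(T)$ is not in $\cS_\infty$, and let $k=k(T)$. We show that $S$ is acceptable for $\cS_\infty$ with the constant feedback $u_k$, which is a contradiction.

Consider a facet of $S$ that is not shared with a simplex of $\cS_\infty$. Since $P_k$ lies in the interior of $D$, there is a simplex $\Phi(T')\notin\cS_\infty$ on its other side. Then $T'$ does not lie in $Y$, and by the choice of $T$ it lies in none of $P_1,\dots,P_{k-1}$. There are two cases.
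\begin{itemize}
\item If $T'\subseteq P_k$, then $k(T')=k$ and $T'$ comes after $T$. Lemma~\ref{lem:order} gives $\nu'\cdot\bar v_k\le0$.
\item Otherwise the interior of $T'$ misses $P_k$. Let $x$ be a relative interior point of the facet $T\cap T'$. Then $x\in\partial P_k$. A supporting hyperplane of $P_k$ at $x$ also supports $T$, so $\nu$ is an outward normal of $P_k$ at $x$. The interior of $T$ misses $G_{k-1}$, so $x$ is not in the interior of $G_{k-1}$. By (iv) and~\eqref{eq:normal}, $\nu'\cdot\bar v_k<0$.
\end{itemize}
In both cases Lemma~\ref{lem:jiggle} improves the inequality to $\nu'\cdot\bar v_k\le-Jr$.

Let $x\in S$ and $v\in V_S(x,u_k)$. We have $\diam S\le2\eta$ and $|x-y_k|\le2r+\eta$. So~\eqref{eq:first} gives $|v-\bar v_k|\le L(2r+3\eta)\le3Lr$. For every facet of $S$ it follows that
$$
|\nu'\cdot(v-\bar v_k)|\le6Lr<Jr .
$$
This proves (B). Since $S$ is bounded and $\bar v_k\ne0$, some facet has $\nu'\cdot\bar v_k>0$, and hence $\nu'\cdot\bar v_k\ge Jr$. By the above, this facet is shared with a simplex of $\cS_\infty$, and (E) holds with $\xi=\nu'$.
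\end{proof}

\section{Complete Control Synthesis}\label{sec:syn}

\subsection{Reaching the target}

The first theorem establishes the covering hypothesis of Proposition~\ref{pro:sound} for all robustly solvable problems.

\begin{theorem}\label{th:reach}
For every $\gamma\in(0,1]$ there are a triangulation $\cS$ of $X$ with at most
$$
C\,(\kappa/\gamma)^n\log^{c(n)}(2/\gamma)
$$
simplices and a family $\cS_0\subseteq\cS$ with $[\cS_0]\subseteq X_T$, such that for every first order hybridization on $\cS$, Algorithm~\ref{algo} yields
$$
\Reach_\gamma\subseteq[\cS_\infty].
$$
In particular, if $X_I\subseteq\Reach_\gamma$ and the terminal mode carries an invariance controller on $X_T$, then the controller returned solves Problem~\ref{prob:main}.
\end{theorem}

\begin{proof}
Take $s=\gamma+\sigma$, so that $M/s=\kappa$. Let $Y$ be the union of the cells contained in $X_T\ominus\eta$. Since $2\eta\le\gamma/2$, we have $X_T\ominus\gamma\subseteq Y\ominus(\gamma/2)$. In particular, a cell with its corner in $X_T\ominus\gamma$ lies in $Y$. By the definition of $\sigma$, the set $Y$ is a base.

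Let $\Omega$ be the extent of a maximal schedule for $(X,Y)$, and let $x_0\in\Reach_\gamma$. Against every disturbance, some fixed strategy brings $x_0$ to $\Omega\ominus(\gamma/2)$ without leaving $X\ominus\gamma$. By Lemma~\ref{lem:game}, $x_0\in\Omega\ominus(3r/2)\subseteq\Omega\ominus\eta$. Proposition~\ref{pro:real} now gives $\cS$ and $\cS_0$, with $[\cS_0]\subseteq Y+\eta\B\subseteq X_T$. The last assertion follows from Proposition~\ref{pro:sound}.
\end{proof}

\begin{corollary}\label{cor:open}
Suppose that each point of $X_I$ can be steered by a measurable input to the interior of $X_T$, along a trajectory in the interior of $X$. Then there is a triangulation of $X$ on which Algorithm~\ref{algo}, started from suitable simplices inside $X_T$, covers $X_I$ for every first order hybridization.
\end{corollary}

\begin{proof}
Use the given input as a strategy that ignores the disturbance. By Gronwall's inequality, each point of $X_I$ has a neighborhood contained in $\Reach_\gamma$ for some $\gamma>0$. The sets $\Reach_\gamma$ grow as $\gamma$ decreases, and $X_I$ is compact. So $X_I\subseteq\Reach_\gamma$ for one value of $\gamma$.
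\end{proof}

Conversely, if the algorithm covers $X_I$, then each point of $X_I$ can be steered to $X_T$ within $X$. The necessary condition and the sufficient one thus differ only by the passage to interiors.

The construction does not require knowledge of a winning strategy. The steps of a path from $z$ join points of the lattice $z+\frac{\lambda\Delta}8\Z^n$, and finding the input of a step is a linear feasibility problem. A maximal schedule is therefore found by a finite graph search. The levels are chosen greedily, the heights may be drawn at random, and the displacements can be found by the resampling algorithm of~\cite{MT}. If the result does not cover $X_I$, this certifies that $X_I\not\subseteq\Reach_\gamma$.

\subsection{Staying in the target}

The target need not admit an invariance controller. In that case we let the state drift inside a subset of $X_T$, and use a second run of the algorithm to bring it back whenever it reaches the boundary of that subset.

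\begin{theorem}\label{th:stay}
If $X_I\subseteq\Stay_\gamma$ for some $\gamma\in(0,1]$, then Problem~\ref{prob:main} is solved by a hybrid controller with at most $C\gamma^{-2n}\log^{c(n)}(2/\gamma)$ modes. One mode has a constant input. The others are produced by two runs of Algorithm~\ref{algo}, on suitable triangulations of $X$ and of $X_T$, with any first order hybridizations.
\end{theorem}

\begin{proof}
Take $s=\gamma$, so that every union of cells in $D$ is a base. Let $Z$ be the set of states from which some strategy keeps the solution in $X_T\ominus\gamma$ forever, against every disturbance. Solutions generated by such a strategy remain in $Z$, since the continuation of a strategy after a fixed history is again a strategy.

Consider the unions of cells $\Lambda$ such that each cell of $\Lambda$ has a path in $X_T$ from its corner to a point of $\Lambda\ominus2r$. This property is preserved under unions, so there is a largest such set $\Lambda$. It lies in $X_T$, and it can be found by repeatedly deleting cells that violate the property. We claim that
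\begin{equation}\label{eq:Z}
Z+\tfrac{5r}2\B\subseteq\Lambda .
\end{equation}
Indeed, if a cell meets $Z+\frac{5r}2\B$, then its corner is within $3r$ of a point of $Z$. Lemma~\ref{lem:shadow} with $k=\ell$ gives a path in $X_T$ from that corner to a point within $r/2$ of $Z$. So the union of these cells has the required property.

Let $Y$ be the union of the cells contained in $\Lambda\ominus(r/2)$. Then $\Lambda\ominus r\subseteq Y$. Hence the cells of $\Lambda$ not contained in $Y$, in any order, form a schedule for $(X_T,Y)$ with extent $\Lambda$. Proposition~\ref{pro:real} gives a triangulation $\cS^{\rm in}$ of $X_T$ with
$$
D_*:=\Lambda\ominus\eta\subseteq[\cS^{\rm in}_\infty].
$$

Next, let $\Omega$ be the extent of a maximal schedule for $(X,Y)$, and let $\cS^{\rm out}$ be the corresponding triangulation of $X$. By~\eqref{eq:Z}, $Z\subseteq Y\ominus(3r/2)\subseteq\Omega\ominus(3r/2)$. Let $x_0\in\Stay_\gamma$, with its strategy and its time $T$. Every solution stays in $X\ominus\gamma$ and satisfies $x(j\tau)\in Z$ for $j\tau\ge T$. Lemma~\ref{lem:game} gives $x_0\in\Omega\ominus(3r/2)$. Therefore $X_I\subseteq[\cS^{\rm out}_\infty]$. Both triangulations have the stated size, and
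\begin{equation}\label{eq:gap}
[\cS_0^{\rm in}]\cup[\cS_0^{\rm out}]\subseteq Y+\eta\B\subseteq D_*\ominus(r/4).
\end{equation}

The controller consists of the simplex modes of both runs and one common terminal mode $*$, with domain $D_*$ and any constant input. We add an edge from $*$ to each inner simplex mode $S$ that meets $\partial D_*$, with guard $S\cap\partial D_*$. By~\eqref{eq:gap}, these guards cover $\partial D_*$, and the domains of the modes cover $X_I$.

By Proposition~\ref{pro:sound}, an execution in a simplex mode can be continued until it enters $*$, and this takes bounded time and boundedly many switches. In mode $*$ the state either remains in $D_*$ forever or reaches $\partial D_*$, where a switch is available. So every finite execution extends to an infinite one. By~\eqref{eq:gap}, a time of at least $r/(4M)$ separates a switch into $*$ from the next switch, so no execution is Zeno. Finally, after its first visit to $*$, an execution uses only $*$ and inner modes, whose domains lie in $X_T$.
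\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Regular grids}

The first example shows that making the simplices small is not enough. Let $\dot x=-x$ in the plane, with no effective input, and let
$$
X=\big([-2,9]\times[-2,4]\big)\setminus\big((4,5)\times(2,3)\big),\quad X_T=[-1,1]^2,\quad X_I=\{(8,5/2)\}.
$$
The target is invariant, and the trajectory from $X_I$ passes strictly below the hole. So Corollary~\ref{cor:open} applies. Now cut $X$ into squares of side $1/N$, and cut each square along either of its diagonals. This is the type of triangulation used in~\cite[Section 6]{GM}.

\begin{proposition}
For every $N$, every choice of diagonals, every hybridization and every $\cS_0$ with $[\cS_0]\subseteq X_T$, Algorithm~\ref{algo} fails to cover $X_I$.
\end{proposition}

\begin{proof}
Otherwise $[\cS_\infty]$ contains an interior point of a triangle, close to $(8,5/2)$, whose second coordinate is not a multiple of $1/N$. Move left from this point. Because of the hole, we leave $[\cS_\infty]$ at a point $x$ with $x_1\ge5$ and $2<x_2<3$. This point lies on an edge of a triangle in $\cS_\infty\setminus\cS_0$, and the edge is not shared with another triangle of $\cS_\infty$. Its outward normal $\nu$ is a positive multiple of $(-1,0)$, $(-1,1)$ or $(-1,-1)$. In each case $\nu\cdot(-x)>0$, which contradicts (B).
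\end{proof}

\subsection{A matching lower bound}

The second example is a family of slow systems whose input directions vary on the scale $\gamma$. Let $X=3\B$, $X_I=2\B$, $X_T=\B$ and $U=\B\times\B$.

\begin{proposition}\label{pro:lower}
For each $\gamma\in(0,1/2]$ there is a smooth system on these sets with the following properties. The constant $L$ depends only on $n$, we have $\max|F|\le3\gamma$ and $\kappa\le4$, there is an invariance controller, and $X_I\subseteq\Stay_\gamma\subseteq\Reach_\gamma$. Whatever the triangulation and the hybridization, if Algorithm~\ref{algo} starts from simplices inside $X_T$ and covers $X_I$, then it adds at least $(4^n-2^n)\gamma^{-n}$ simplices.
\end{proposition}

\begin{proof}
Restrict the function $\sum_{i=1}^n3^i\cos y_i$ to a segment $y^0+t\omega$, where $0\le t\le1$ and $|\omega|=1$. The terms with $|\omega_i|=1$ add up to a sinusoid of frequency $1$. Its amplitude is not zero, because the largest coefficient exceeds the sum of the others. The remaining terms have smaller frequencies, so the restriction is not constant. By periodicity and compactness, its oscillation has a positive lower bound independent of $y^0$ and $\omega$. Let $\vartheta$ be a multiple of this function whose oscillation on every such segment is at least $3\pi$. Define
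$$
F(x,(u,u'))=2\gamma\big(u\cos\vartheta(x/\gamma)+u'\sin\vartheta(x/\gamma)\big).
$$
The Lipschitz constants are bounded in terms of $n$. Also $|F|\le3\gamma$, so $\kappa\le4$.

Let $a_i(x)=-\max(-1,\min(1,4x_i))$. The Lipschitz feedback
$$
u=a(x)\cos\vartheta(x/\gamma),\qquad u'=a(x)\sin\vartheta(x/\gamma)
$$
gives $\dot x=2\gamma a(x)+w$. Each $|x_i|$ then decreases at rate at least $\gamma$ as long as it is at least $1/4$. So $X_I\subseteq\Stay_\gamma$, and this feedback is an invariance controller.

Suppose that the algorithm adds a simplex $S$ with $\diam S\ge\gamma$, and write $h_S=(u,u')$. The simplex contains a segment of length $\gamma$. On it, $\vartheta(x/\gamma)$ takes three consecutive multiples of $\pi$ at three points that occur in this order along the segment. At these points $\xi\cdot F(x,h_S(x))=\pm2\gamma\,\xi\cdot u(x)$, with alternating signs. By (E), the affine function $\xi\cdot u$ changes sign twice on the segment, which is impossible. So every added simplex has diameter less than $\gamma$, and volume at most $\gamma^n$. The added simplices cover $X_I\setminus X_T$, whose volume is $4^n-2^n$.
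\end{proof}

\section{Conclusion}

For robustly solvable reachability problems, the conservatism of synthesis by hybridization and affine control on simplices can be removed by the choice of the triangulation. The number of simplices is polynomial in $1/\gamma$ in fixed dimension. It is optimal up to logarithmic factors in the class of systems with bounded speed ratio. A second run of the same recursion replaces the continuous invariance controller when the settling time does not depend on the disturbance.

Two questions remain. For an unbounded speed ratio, our results place the worst-case exponent between $n$ and $2n$ and do not determine it. Also, the constants and the power of the logarithm are large, and we have not implemented the construction. It would be useful to have an incremental version with the same guarantee, which cuts and perturbs the mesh only where the recursion stops.

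\end{document}
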